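# Lower Bounds for the Shifting Regret of Mixing Past Posteriors with Arbitrary Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far tuning can reduce the shifting regret of the method of Mixing Past Posteriors. Against a comparator with $k$ switches and loss $L$, the ConfHedge algorithm of V'yugin and Trunov has regret at most $k\sqrt L+k^2$, up to logarithmic factors. Its authors asked whether the quadratic term is necessary. We show that the method forces both powers of $k$, even when the learning rate and the mixing scheme are arbitrary functions of the observed losses. For $T$ steps and $N\ge 500T^2$ experts, (1) static regret at most $B$ implies shifting regret $\Omega(\min\{T,kT\ln N/B\})$; (2) this determines the optimal trade-off within constant factors, and not knowing $k$ costs a factor of order $(T/\ln N)^{1/6}$. Also, (3) for Fixed Share the same lower bound holds for every $N\ge4$, while it fails for two experts. All the examples use bounded losses and experts with full confidence.

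## 1 Introduction

Our setting is the Hedge game of Freund and Schapire (1997). At each step $t=1,\dots,T$, a learner chooses a distribution $w_t$ on $N$ experts, observes their losses $l_t=(l_{1,t},\dots,l_{N,t})$, and suffers the loss $h_t=(w_t\cdot l_t)$. Exponential weighting with learning rate $\eta_t$ turns $w_t$ into the posterior

$$
w^\mu_{i,t}=\frac{w_{i,t}e^{-\eta_t l_{i,t}}}{\sum_{j=1}^N w_{j,t}e^{-\eta_t l_{j,t}}}. \tag{1}
$$

The static regret compares the learner with a fixed mixture of experts. The shifting regret allows this mixture to change $k$ times. To follow such changes, the Fixed Share algorithm of Herbster and Warmuth (1998) mixes the posterior (1) with the uniform distribution. The method of Mixing Past Posteriors (MPP) of Bousquet and Warmuth (2002) permits any convex combination of earlier posteriors. Further tunings and mixing schemes were studied by Cesa-Bianchi et al. (2012) and by Robinson and Herbster (2021).

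V'yugin and Trunov (2018) combined MPP with the AdaHedge learning rate of de Rooij et al. (2014). Their algorithm ConfHedge-1 accepts unbounded losses and experts with confidence levels. For losses in $[0,1]$, full confidence and $N\ge3$, their Corollary 1 gives

$$
R_T=O\!\left(\gamma_{k,T}\sqrt{L_T\ln N}+\gamma_{k,T}^2\ln N\right),\qquad \gamma_{k,T}=(k+2)(\ln T+1), \tag{2}
$$

where $L_T$ is the loss of the comparator. They asked whether the term quadratic in $k$ is necessary. They also asked whether their worst-case bound, of order $k\sqrt T$ up to logarithms, is tight.

Algorithms of other kinds do better. The AdaNormalHedge.TV algorithm of Luo and Schapire (2015) has regret $\sqrt{kL_T}+k$, up to logarithmic factors, for all $k$ at once. Related guarantees are due to Daniely et al. (2015) and Chen et al. (2021). The question is therefore whether a better analysis, learning rate or mixing scheme can bring MPP to the same level.

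The closest lower bounds concern other families of algorithms. Even-Dar et al. (2008) considered two-expert algorithms whose weights depend only on the difference of the cumulative losses. They proved that the product of the regrets to the best expert and to the average expert is $\Omega(T)$. Gravin et al. (2017) bounded the static regret of multiplicative weights with time-dependent rates. Guzmán et al. (2021) showed that common forms of Follow the Regularized Leader cannot greatly outperform the best expert, and hence cannot track. These results do not cover a learner that inspects the losses and then returns to any mixture of its earlier states. For the mixloss, in contrast, Fixed Share has optimal regret on intervals (Adamskiy et al. 2016).

Our first contribution is a lower bound for the whole MPP method, with no restriction on how its parameters are computed. We construct losses on which the learner pays a constant at every step, while a shifting expert pays nothing. Each switch of this expert costs the learner $\Omega(\ln N)$ in static regret. It follows that neither power of $k$ in (2) can be lowered. The construction uses polynomially many experts, and four experts suffice for Fixed Share.

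Our second contribution is the optimal trade-off between the static and the shifting regret of MPP, up to constant factors, when $N\ge500T^2$. In particular, ConfHedge-1 has the optimal order of worst-case shifting regret among the MPP algorithms with static regret $O(\sqrt{T\ln N})$.

Section 2 defines the algorithms and states the lower bounds. Section 3 shows that they are sharp. The proofs are given in Appendices A and B.

**Table 1.** Notation

| Symbol | Meaning |
|---|---|
| $u=(1/N,\dots,1/N)$ | uniform distribution |
| $w_t$, $w_t^\mu$ | prediction and posterior at step $t$ |
| $H_T=\sum_t h_t$ | loss of the algorithm |
| $q_t$ | comparison vector, a distribution on the experts |
| $L_T=\sum_t(q_t\cdot l_t)$ | loss of the comparator |
| $R_T=H_T-L_T$ | shifting regret |
| $\mathcal R_k$ | worst-case regret with at most $k$ switches |
| $x(A)=\sum_{j\in A}x_j$ | weight of a set of experts |
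| $\langle x\rangle=(u\cdot x)$ | mean of the coordinates of $x$ |

## 2 Online loss allocation with arbitrary tuning

We take all losses in $[0,1]$ and all confidence levels equal to one. A lower bound for this case also applies when unbounded losses and general confidence levels are allowed.

---

**MPP algorithm**

Set $w_1=w_0^\mu=u$.

FOR $t=1,\dots,T$

- Predict with $w_t$, observe $l_t$, and suffer $h_t=(w_t\cdot l_t)$.
- **Parameter Update.** Choose $\eta_t\in[0,\infty]$ and a probability vector $(\beta^{t+1}_0,\dots,\beta^{t+1}_t)$.
- **Loss Update.** Compute $w_t^\mu$ by (1), taking the limit if $\eta_t=\infty$.
- **Mixing Update.** Set $w_{t+1}=\sum_{s=0}^t\beta_s^{t+1}w_s^\mu$.

ENDFOR

---

The parameters may be arbitrary functions of $N$, $T$ and $l_1,\dots,l_t$. Thus the learning rate need not be monotone, and it may depend on the loss vector to which it is applied. The tuning rule has unlimited memory and may simulate other algorithms.

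**Example 1.** A *Fixed Share algorithm* is an MPP algorithm with

$$
w_{t+1}=(1-\alpha_{t+1})w_t^\mu+\alpha_{t+1}u,
$$

where $\eta_t$ and $\alpha_{t+1}\in[0,1]$ are chosen by arbitrary rules. This includes data-dependent restarts and doubling tricks.

**Example 2.** For $N\ge3$, ConfHedge-1 with the Fixed Share scheme takes $\alpha_t=1/t$ and $\eta_t=\ln N/\Delta_{t-1}$, where

$$
\Delta_t=\sum_{s\le t}(h_s-m_s),\qquad m_t=-\frac1{\eta_t}\ln\sum_i w_{i,t}e^{-\eta_tl_{i,t}}.
$$

Here $\eta_t=\infty$ when $\Delta_{t-1}=0$. Below, ConfHedge-1 means this version. Its versions with other mixing schemes are also MPP algorithms.

A switch is a step $t>1$ with $q_t\ne q_{t-1}$. For a given algorithm, $\mathcal R_k$ is the supremum of $R_T$ over all loss sequences and all comparators with at most $k$ switches. In particular, $\mathcal R_0$ is the worst-case static regret.

**Theorem 1.** *Let $T\ge6$, and consider either*

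*(a) any MPP algorithm with $N\ge500T^2$, or*

*(b) any Fixed Share algorithm with $N\ge4$.*

*There are losses $l_1,\dots,l_T$, a fixed comparison vector $q$, and a sequence of experts $i_1,\dots,i_T$ with $K$ switches, such that the following holds. With $r_t=h_t-(q\cdot l_t)$,*

$$
l_{i_t,t}=0,\qquad h_t\ge\frac14,\qquad r_t\ge-\frac1{8T}\qquad\text{for all }t, \tag{3}
$$

*and*

$$
K\ln N\le10^6\Big(1+\sum_{t=1}^T r_t\Big). \tag{4}
$$

*In case (a), the losses are binary and $q=u$.*

In case (a), one expert receives zero loss for as long as its weight is certain to be negligible, and is then replaced. The other losses are chosen so that a prediction at total variation distance $d$ from $u$ incurs regret of order $d^2$ to $u$.

The difficulty is that the learner might combine old posteriors so that their deviations from $u$ cancel, while the good expert keeps a large weight. The main lemma prevents this for all mixtures simultaneously. It maintains an upper bound on that weight which grows only by a factor $\exp(O(d^2+1/T))$ per step. We have not optimized the constants.

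**Corollary 1.** *Under the assumptions of Theorem 1, let $\mathcal R_0\le B$, where $B\ge\ln N$. Then for every $k\ge2$,*

$$
\mathcal R_k\ge10^{-8}\min\left\{T,\frac{kT\ln N}{B}\right\}. \tag{5}
$$

*Moreover, on some loss sequence $H_T\ge T/4$, although a comparator with at most $2\cdot10^6B/\ln N$ switches has zero loss.*

Suppose that $\ln N\le T$ and that the static regret has the optimal order $\sqrt{T\ln N}$. Then (5) gives shifting regret $\Omega(\min\{T,k\sqrt{T\ln N}\})$. For a suitable $k$ of order $\sqrt{T/\ln N}$, the second assertion gives regret $\Omega(k^2\ln N)$ with $L_T=0$. Additional logarithmic factors do not change these powers of $k$.

**Corollary 2.** *For each $T\ge6$, take an MPP algorithm with $N=500T^2$, or a Fixed Share algorithm with $N=4$. Suppose that, for some constants $a,b,c,C\ge0$,*

$$
R_T\le C(\ln T)^c\left((k+1)^a\sqrt{L_T}+(k+1)^b\right)
$$

*for all $T$ and $k$, all losses, and all comparators with at most $k$ switches. Then $a\ge1$ and $b\ge2$.*

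Hence the quadratic term in (2) is necessary for ConfHedge-1 and for every retuning of it. It cannot be removed even by allowing a higher power of $k$ in the first term.

## 3 Sharpness and scope of the bounds

### 3.1 The optimal trade-off

The matching upper bounds come from the usual mixloss analysis. The second part of the next proposition is the argument of V'yugin and Trunov (2018), with the factor $1/\ln N$ retained.

**Proposition 1.** *Let $N\ge3$ and $\Lambda=\ln(N(T+1))$. Fixed Share with $\alpha_t=1/t$ and a constant rate $\eta>0$ satisfies*

$$
\mathcal R_k\le\frac{(k+1)\Lambda}{\eta}+\frac{\eta T}2. \tag{6}
$$

*Put $\gamma=1+(k+1)\Lambda/\ln N$. Against any comparator with at most $k$ switches, ConfHedge-1 satisfies*

$$
R_T\le\min\left\{\gamma\sqrt{2T\ln N},\ \gamma\sqrt{2L_T\ln N}+2\gamma^2\ln N\right\}. \tag{7}
$$

If $N>T$, then $\gamma\le2k+3$. In case (a), the bound (7) therefore matches both consequences of Corollary 1 within constant factors. We can also describe what is gained by accepting a larger static regret.

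**Theorem 2.** *Let $T\ge6$ and $500T^2\le N\le e^T$. For all $k\ge2$ and $B\ge2\sqrt{T\ln N}$,*

$$
\inf_{\mathrm{MPP}:\ \mathcal R_0\le B}\mathcal R_k
=\Theta\!\left(\min\left\{T,\ \sqrt{kT\ln N}+\frac{kT\ln N}{B}\right\}\right). \tag{8}
$$

*Furthermore,*

$$
\inf_{\mathrm{MPP}}\ \sup_{k\ge0}\frac{\mathcal R_k}{\sqrt{(k+1)T\ln N}}
=\Theta\!\left(\Big(\frac T{\ln N}\Big)^{1/6}\right). \tag{9}
$$

*The implied constants are absolute. Both orders are attained by Fixed Share with a constant learning rate.*

For these two criteria, all the freedom of data-dependent rates and mixing schemes is worth only a constant factor.

### 3.2 Confidence levels as learning rates

One way to leave the MPP class is to keep several copies of each expert, with different confidence levels. Let $J=\lceil\log_2T\rceil$ and $p_j=2^{-j}$ for $1\le j\le J$. Starting from $W_{i,j,1}=1$, define

$$
w_{i,t}\propto\sum_jp_jW_{i,j,t},\qquad
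W_{i,j,t+1}=\max\left\{1,\ W_{i,j,t}\big(1+p_j(h_t-l_{i,t})\big)\right\}. \tag{10}
$$

This is the Prod update with multiple rates of Gaillard et al. (2014), with a floor on the weights. A guarantee of the following order is known from Luo and Schapire (2015). We include it for its consequence when $N=2$.

**Proposition 2.** *Let $N,T\ge2$ and $\Gamma=\ln(NJT)$. For every $k$ and every comparator with at most $k$ switches, algorithm (10) satisfies*

$$
R_T=O\left(\sqrt{(k+1)L_T\Gamma}+(k+1)\Gamma\right).
$$

*For $N=2$, it is a Fixed Share algorithm in the sense of Example 1.*

Thus arbitrary tuning does remove the quadratic term for two experts, and Theorem 1(b) cannot be extended to $N=2$.

### 3.3 Aggregation of forecasts

The variant ConfHedge-2 of V'yugin and Trunov (2018) outputs a weighted mean of numerical forecasts. Take the absolute loss, let every outcome be zero, and let expert $i$ forecast $l_{i,t}$. The weighted mean then has loss exactly $(w_t\cdot l_t)$. Our lower bounds therefore also hold for ConfHedge-2, under any tuning based on completed steps.

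## 4 Conclusion

The powers $k$ and $k^2$ in the ConfHedge bound are forced by the MPP method. No choice of learning rates or mixing schemes improves them, although algorithms outside this class have smaller regret.

For general mixing schemes our proof needs many experts, and we do not know how many are necessary. For Fixed Share, the case $N=3$ remains open. Both constructions use only the predictions already made, so they also apply to randomized tuning when the adversary sees $w_t$. They do not cover randomized tuning against losses fixed in advance.

## Appendix A. Main lemma

In this appendix $T\ge6$ and $N\ge500T^2$. Products, powers and square roots of vectors are taken coordinatewise, and $\mathbf 1_A$ is the indicator vector of $A$. Put

$$
\varepsilon=\frac1{\sqrt T},\qquad \nu=\frac{3T}N,\qquad \sigma_0=\frac{\sqrt T}N,\qquad \bar\sigma=\frac1{100T}.
$$

Since $500^{3/4}>100$, the assumption on $N$ gives

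$$
\nu\le\bar\sigma\le\varepsilon,\qquad \bar\sigma/\sigma_0\ge N^{1/4}. \tag{11}
$$

We use the standard rounding argument familiar from Beck and Fiala (1981).

**Lemma 1.** *Given $\pi\in[0,1]^N$ and $m$ vectors in $\mathbb R^N$, there is $z\in[0,1]^N$ such that $z-\pi$ is orthogonal to these vectors and at most $m$ coordinates of $z$ lie in $(0,1)$.*

*Proof.* Take a vertex $z$ of the nonempty polytope defined by $z\in[0,1]^N$ and the orthogonality conditions. If it had more than $m$ fractional coordinates, some nonzero vector supported on them would be orthogonal to all the given vectors. We could move $z$ in both directions along this vector, which is impossible at a vertex. ∎

Let $\mathcal G$ be a finite family of nonnegative vectors, and let $i$ be an expert. A *certificate* for $(i,\mathcal G)$ is a pair $(\sigma,\psi)$ with $\sigma\ge1/N$ and

$$
\psi\in[-1,1]^N,\qquad 0\le\langle\psi\rangle\le\varepsilon,\qquad\langle\psi^2\rangle\le\tfrac12, \tag{12}
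$$

such that every $x\in\mathcal G$ satisfies

$$
x_i\le\sigma(\psi\cdot x), \tag{13}
$$

$$
x_i\le4\sigma\sum_{j=1}^N\min\{x_j,x_i\}. \tag{14}
$$

The right-hand sides are concave and positively homogeneous in $x$. Hence both inequalities extend to all nonnegative linear combinations of $\mathcal G$.

Inequality (13) bounds the weight of expert $i$ in terms of the deviation from $u$. Inequality (14) says that much weight remains spread over other experts. It is needed when the prediction is far from $u$.

We reserve the experts in $E=\{1,\dots,T\}$ for the shifting comparator.

**Lemma 2 (main lemma).** *Let $\mathcal G$ contain $u$ and have at most $T$ members. Let $i\in E$, and let $(\sigma,\psi)$ be a certificate for $(i,\mathcal G)$ with $\sigma\le\bar\sigma$. Let the distribution $w$ be a nonnegative linear combination of $\mathcal G$, and put $d=\frac12\|w-u\|_1$.*

*Then there is a set $A$ with $A\cap E=\{i\}$ such that*

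$$
w(A)\le\frac34,\qquad u(A)-w(A)\ge\frac{d^2}4-\frac1{8T}, \tag{15}
$$

*and $(i,\mathcal G\cup\{w\mathbf 1_A\})$ has a certificate $(\kappa\sigma,\psi')$ with*

$$
0\le\ln\kappa\le6\cdot72^2(d+\varepsilon)^2. \tag{16}
$$

*Proof.* The vector $w$ satisfies (13) and (14). In particular, $w_i\le\sigma$. We choose parameters according to two cases.

- *Near case*, $d+\varepsilon\le1/72$. Put $v=\sqrt{1-\psi^2}$, $\lambda=72(d+\varepsilon)$ and $\kappa=\sqrt{1+\lambda^2}$.
- *Far case*, $d+\varepsilon>1/72$. Put $v=(1,\dots,1)$, $\lambda=100$ and $\kappa=200$.

Inequality (16) follows from $\ln\kappa\le\lambda^2/2$ in the near case and from $\ln200<6$ in the far case. The choice of $v$ in the near case is modelled on the bounded complex products of Salem and Zygmund (1947).

*Choice of $A$.* Let $U=\{j:w_j>1/N\}$, so that $w(U)-u(U)=d$. Define

$$
\pi=\frac12-\frac d4\mathbf 1_U,\qquad y_j=\min\{w_j,w_i\}.
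$$

Then $1/4\le\pi_j\le1/2$ and $((u-w)\cdot\pi)=d^2/4$. By Lemma 1, choose $z$ such that $z-\pi$ is orthogonal to

$$
vx\ \ (x\in\mathcal G),\qquad u,\quad w,\quad\psi,\quad\psi v,\quad v(1-\pi),\quad y. \tag{17}
$$

There are at most $T+6\le2T$ vectors in this list. Let $F$ consist of $E$ and the fractional coordinates of $z$. Then $|F|\le3T$ and $u(F)\le\nu$. Put

$$
D=\{j\notin F:z_j=1\},\qquad A=D\cup\{i\},\qquad g=w\mathbf 1_A.
$$

We have $\mathbf 1_A=z$ outside $F$ and $\mathbf 1_D\le z$ everywhere. Therefore

$$
w(A)\le(w\cdot\pi)+\sigma,\qquad u(A)\ge(u\cdot\pi)-\nu. \tag{18}
$$

Since $\sigma+\nu\le1/(50T)$, this proves (15).

*The new certificate.* Define

$$
\phi=\psi+\lambda v(z-\pi),\qquad\psi'=\phi/\kappa.
$$

By (17), $(\phi\cdot x)=(\psi\cdot x)$ for all $x\in\mathcal G$. Since also $\kappa\ge1$, the members of $\mathcal G$ satisfy (13) and (14) for the new pair. Taking $x=u$ gives $0\le\langle\psi'\rangle\le\varepsilon$.

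We have $g_i=w_i$ and $\sum_j\min\{g_j,g_i\}=y(A)$. It remains to prove

$$
\|\phi\|_\infty\le\kappa,\qquad\langle\phi^2\rangle\le\frac{\kappa^2}2,\qquad
w_i\le\sigma(\phi\cdot g),\qquad w_i\le4\kappa\sigma\,y(A). \tag{19}
$$

*Near case.* The Cauchy–Schwarz inequality gives $|\phi_j|\le|\psi_j|+\lambda v_j\le\kappa\le3/2$. Next, $\langle\psi v(z-\pi)\rangle=0$ and $|z_j-\pi_j|\le1/2+d/4<1/\sqrt2$. Thus

$$
\langle\phi^2\rangle=\langle\psi^2\rangle+\lambda^2\langle v^2(z-\pi)^2\rangle\le\frac{1+\lambda^2}2.
$$

This proves the first two inequalities in (19).

For the third, (17) and (12) give

$$
\langle\psi z\rangle=\langle\psi\pi\rangle\ge-\frac d4,\qquad \langle v\rangle\ge\langle v^2\rangle\ge\frac12.
$$

Write $(z-\pi)z=(1-\pi)z-z(1-z)$. The last term vanishes outside $F$ and is at most $1/4$ on $F$. Using (17) again, we obtain

$$
\langle v(z-\pi)z\rangle\ge\langle v(1-\pi)\pi\rangle-\frac\nu4\ge\frac3{32}-\frac\nu4\ge\frac1{12}.
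$$

In $(\phi\cdot g)$, replace first $w$ by $u$ and then $\mathbf 1_A$ by $z$. This yields

$$
(\phi\cdot g)\ge\langle\phi z\rangle-\kappa(2d+\nu)
\ge\frac\lambda{12}-\frac d4-\frac32(2d+\varepsilon)\ge2d+\varepsilon.
$$

On the other hand, $w_i/\sigma\le(\psi\cdot w)\le\langle\psi\rangle+2d\le\varepsilon+2d$. The third inequality follows.

Finally, $w_i/\sigma\le1$ and $\sigma\ge1/N$ imply $y_j\ge(w_i/\sigma)\min\{w_j,1/N\}$. By (18),

$$
y(A)\ge\frac{w_i}\sigma\big(u(A)-d\big)\ge\frac{w_i}\sigma\Big(\frac12-\frac{5d}4-\nu\Big)\ge\frac{w_i}{4\sigma}.
$$

This gives the fourth inequality.

*Far case.* Here $\|\phi\|_\infty\le101$, which gives the first two inequalities in (19). By (17), by (14) applied to $w$, and by $\sigma\le1/(100T)$,

$$
w(D)\ge y(D)\ge(y\cdot\pi)-3Tw_i\ge\frac{w_i}{16\sigma}-3Tw_i\ge\frac{w_i}{32\sigma}.
$$

The fourth inequality follows. Also, $\phi_j\ge49$ for $j\in D$, and $\phi_i\ge-51$. Hence

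$$
\sigma(\phi\cdot g)\ge\Big(\frac{49}{32}-51\sigma\Big)w_i\ge w_i,
$$

which is the third inequality. ∎

*Proof of Theorem 1(a).* We construct sets $A_t$ and use the losses $l_t=1-\mathbf 1_{A_t}$. Put $g_0=u$ and $g_t=w_t\mathbf 1_{A_t}$. For finite $\eta_t$, the posterior $w_t^\mu$ is proportional to

$$
e^{-\eta_t}w_t+(1-e^{-\eta_t})g_t.
$$

For $\eta_t=\infty$, it is proportional to $g_t$ if $g_t\ne0$, and equals $w_t$ otherwise. By induction, whatever the tuning, $w_t$ is a nonnegative linear combination of $\mathcal G_t=\{g_0,\dots,g_{t-1}\}$.

The steps are divided into segments. At the start of a segment, choose a previously unused expert $i\in E$, and set $\sigma=\sigma_0$ and $\psi=(\varepsilon,\dots,\varepsilon)$. This pair is a certificate. Indeed, (12) holds, and $u$ satisfies (13) and (14) because $\sigma_0\varepsilon=1/N$. Every other $g_s$ constructed so far vanishes at $i$, since an unused member of $E$ belongs to no earlier $A_s$.

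At step $t$, put $i_t=i$ and apply Lemma 2 to $\mathcal G_t$ and $w_t$. It supplies $A_t$ and the next certificate. Denote the corresponding values of $d$ and $\kappa$ by $d_t$ and $\kappa_t$. If the new $\sigma$ exceeds $\bar\sigma$, end the segment. There are at most $T$ segments, so $E$ is large enough.

With $q=u$, we have $h_t=1-w_t(A_t)$ and $r_t=u(A_t)-w_t(A_t)$. Thus (15) gives (3), and also

$$
(d_t+\varepsilon)^2\le2d_t^2+\frac2T\le8r_t+\frac3T.
$$

By (11), each of the first $K$ segments multiplies $\sigma$ by at least $N^{1/4}$. Summing (16), we get

$$
\frac K4\ln N\le\sum_t\ln\kappa_t\le6\cdot72^2\Big(8\sum_tr_t+3\Big).
$$

Since $4\cdot6\cdot72^2\cdot8<10^6$, this proves (4). ∎

## Appendix B. Technical bounds

*Proof of Theorem 1(b).* We penalize the heavier of two experts in order to charge the learner for its learning rate. Oscillating losses serve a similar purpose in Even-Dar et al. (2008) and Gravin et al. (2017). The remaining experts supply the shifting comparator.

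Put $q=(1/2,1/2,0,\dots,0)$, $P=\{3,\dots,N\}$ and $m=\lfloor\log_2(N-2)\rfloor\ge1$. Let $G_1$ consist of any $2^{m-1}$ members of $P$. For $t>1$, keep $G_t=G_{t-1}$ if $w_t(G_{t-1})\le\frac23w_t(P)$. Otherwise make a *change*, using the weights $w_t$:

- if $|G_{t-1}|>1$, let $G_t$ be the lighter half of its members;
- if $|G_{t-1}|=1$, let $G_t$ be the $2^{m-1}$ lightest members of $P$.

We always have $|G_t|\le|P|/2$. At $t=1$ and at each change, $w_t(G_t)\le\frac12w_t(P)$.

Give loss $1/2$ to the heavier of experts 1 and 2, breaking ties arbitrarily, and loss $0$ to the other. Give loss $0$ to the members of $G_t$ and loss $1$ to those of $P\setminus G_t$.

Let $n$ be the number of changes. Every $m$th change is of the second kind, and between such changes the sets $G_t$ are nested. So there is a sequence $i_t\in G_t$ with $K\le n/m$ switches.

Put $e_t=|w_{1,t}-w_{2,t}|+w_t(P)$. Since $w_t(P\setminus G_t)\ge w_t(P)/3$,

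$$
r_t=h_t-\frac14\ge\frac{|w_{1,t}-w_{2,t}|}4+\frac{w_t(P)}{12}\ge\frac{e_t}{12}. \tag{20}
$$

This proves (3).

To count the changes, define $\rho(x,G)=\max\{1/2,\,x(G)/x(P)\}$, with $\rho(x,G)=1/2$ if $x(P)=0$. We claim that, for $t<T$,

$$
\rho(w_{t+1},G_t)-\rho(w_t,G_t)\le6(e_t+e_{t+1}). \tag{21}
$$

Write $\xi=e_t+e_{t+1}$. The claim is immediate if $\xi\ge1/12$, so assume $\xi<1/12$. Suppose that expert 1 is penalized at step $t$. Then $w_{1,t}\ge1/3$ and $w_{2,t}>0$.

Since $e_{t+1}\ge w_{t+1}(P)\ge\alpha_{t+1}/2$, we have $\alpha_{t+1}\le1/2$. Consequently, $|w^\mu_{2,t}-w^\mu_{1,t}|\le2e_{t+1}$. The denominator in (1) lies in $[w_{2,t},1]$, so

$$
w_{2,t}-w_{1,t}e^{-\eta_t/2}\le2e_{t+1}.
$$

It follows that

$$
1-e^{-\eta_t/2}\le3(e_t+2e_{t+1})\le6\xi<\tfrac12.
$$

Using $-\ln(1-x)\le2x$ on $[0,1/2]$, we obtain $\eta_t\le24\xi$.

The Loss Update multiplies the odds of $G_t$ within $P$ by $e^{\eta_t}$. The logistic function has derivative at most $1/4$, so $\rho$ increases by at most $\eta_t/4\le6\xi$. If $w_t(P)=0$, it does not change. The Mixing Update cannot increase $\rho$, because $u(G_t)/u(P)\le1/2$. This proves (21).

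Before each change, $\rho$ has risen from $1/2$ to more than $2/3$ for a fixed set. Summing (21) and using (20) gives

$$
\frac n6\le12\sum_te_t\le144\sum_tr_t.
$$

Finally, $N\le2^{m+1}+1$ implies $\ln N\le2m$. Hence $K\ln N\le2n\le1728\sum_tr_t$, which proves (4). ∎

*Proof of Corollary 1.* Use the losses of Theorem 1. Since $\sum_tr_t\le B$ and $B\ge\ln N>1$, we have $K\le2\cdot10^6B/\ln N$. Together with (3), this proves the second assertion.

The sequence $i_t$ has $K+1\le3\cdot10^6B/\ln N$ constant segments. Select the $\min\{\lfloor k/2\rfloor,K+1\}$ longest ones. Their total length $\tau\ge1$ satisfies

$$
\tau\ge T\min\left\{1,\frac{k}{3(K+1)}\right\}.
$$

Let the comparator follow $i_t$ on these segments and equal $q$ elsewhere. It has at most $k$ switches. By (3), the regret is at least $\tau/4-1/8\ge\tau/8$, which gives (5). ∎

*Proof of Corollary 2.* The assumption with $k=0$ allows us to take $B=T^{1/2+o(1)}$ in Corollary 1. Its second assertion gives $T/4\le T^{b/2+o(1)}$, so $b\ge2$.

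Now put $\theta=1/(2b)\le1/4$ and $k=\lceil T^\theta\rceil$. By (5) and $L_T\le T$,

$$
T^{1/2+\theta-o(1)}\le T^{1/2+a\theta+o(1)}+T^{1/2+o(1)}.
$$

Therefore $a\ge1$. ∎

*Proof of Proposition 1.* In both algorithms $1/\eta_t$ is nondecreasing, with $1/\infty=0$. Fix an expert $i$ and put $Y_t=\ln(Nt\,w_{i,t})$. Since $w_{i,t}\ge1/(Nt)$, we have $0\le Y_t\le\Lambda$ for $t\le T+1$.

For finite $\eta_t$, formula (1) gives $m_t-l_{i,t}=\eta_t^{-1}\ln(w^\mu_{i,t}/w_{i,t})$. As $w_{i,t+1}\ge\frac t{t+1}w^\mu_{i,t}$, we obtain

$$
m_t-l_{i,t}\le\frac{Y_{t+1}-Y_t}{\eta_t}.
$$

This also holds for $\eta_t=\infty$, when $m_t=\min_jl_{j,t}$. Summation by parts bounds the sum over any interval by $\Lambda/\eta_T$. Averaging over the comparison vector on each segment and adding gives

$$
R_T\le\frac{(k+1)\Lambda}{\eta_T}+\Delta_T. \tag{22}
$$

Put $\delta_t=h_t-m_t$, so that $0\le\delta_t\le h_t\le1$. From $e^{-\eta l}\le1-(1-e^{-\eta})l$ on $[0,1]$, we get $m_t\ge(1-\eta_t/2)h_t$ for finite $\eta_t$. Thus $\delta_t\le\eta_th_t/2$, and (6) follows.

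For ConfHedge-1,

$$
\Delta_T^2=\sum_t\left(2\delta_t\Delta_{t-1}+\delta_t^2\right)\le(\ln N+1)H_T\le2H_T\ln N.
$$

By (22), $R_T\le\gamma\Delta_T\le\gamma\sqrt{2H_T\ln N}$. The first bound in (7) follows from $H_T\le T$. For the second, substitute $H_T=L_T+R_T$ and solve the quadratic inequality. ∎

*Proof of Theorem 2.* Here $\Lambda\le2\ln N$. For $B'>0$, the rate $\eta=B'/T$ in (6) gives, for all $k\ge0$,

$$
\mathcal R_k\le\min\left\{T,\ \frac{2(k+1)T\ln N}{B'}+\frac{B'}2\right\}. \tag{23}
$$

If $B'\ge2\sqrt{T\ln N}$, then $\mathcal R_0\le B'$. The choice $B'=\min\{B,2\sqrt{kT\ln N}\}$ proves the upper bound in (8).

For the lower bound, (5) applies because $B\ge\ln N$. Since $\mathcal R_0\le\mathcal R_k$, it also applies with $\max\{\mathcal R_k,\ln N\}$ in place of $B$. The latter gives $\mathcal R_k=\Omega(\min\{T,\sqrt{kT\ln N}\})$. The two estimates together prove (8).

For (9), put $B_0=T^{2/3}(\ln N)^{1/3}\ge\ln N$. If $\mathcal R_0>B_0$, the ratio at $k=0$ exceeds $(T/\ln N)^{1/6}$. Otherwise take $k=\lceil2B_0/\ln N\rceil$. Then $(k+1)\ln N\le4B_0$, and (5) gives $\mathcal R_k\ge10^{-8}T$. The ratio is again $\Omega((T/\ln N)^{1/6})$.

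Conversely, use (23) with $B'=B_0$. The inequality $\min\{x,y\}\le\sqrt{xy}$ gives

$$
\mathcal R_k\le T\sqrt{\frac{2(k+1)\ln N}{B_0}}+\frac{B_0}2
\le2\Big(\frac T{\ln N}\Big)^{1/6}\sqrt{(k+1)T\ln N}.
$$

This proves (9). ∎

*Proof of Proposition 2.* By the definition of $w_t$, the multiplicative step in (10) preserves the total weight. The floor adds at most $NJ/2$ per step. Hence every weight stays in $[1,NJT]$, and for any interval $I$,

$$
\sum_{t\in I}\ln\big(1+p_j(h_t-l_{i,t})\big)\le\Gamma.
$$

Use $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, together with $(h_t-l_{i,t})^2\le h_t+l_{i,t}$. Averaging over the comparison vectors and summing over the segments gives

$$
p_jR_T-p_j^2(R_T+2L_T)\le(k+1)\Gamma.
$$

Thus $R_T\le2(k+1)\Gamma/p_j+4p_jL_T$. If $L_T\le2(k+1)\Gamma$, take $p_j=1/2$. Otherwise $\sqrt{(k+1)\Gamma/(2L_T)}$ lies in $[1/T,1/2]$, and we take $p_j$ within a factor of two of it. This proves the regret bound.

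Now let $N=2$. Equal losses leave the weights unchanged. If, say, $l_{1,t}<l_{2,t}$, then no $W_{1,j,t}$ decreases and no $W_{2,j,t}$ increases. The ratio $w_{1,t}/w_{2,t}$ is therefore multiplied by some finite $\chi\ge1$. The same update results from $\eta_t=\ln\chi/(l_{2,t}-l_{1,t})$ and $\alpha_{t+1}=0$. ∎
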